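\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Weight-Stable Neural Networks Are Not Universal for Contractive Mappings of a Generic Cone in Dimension at Least Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence of the fixed point iteration of a neural network is often guaranteed by a condition on its weights. We ask whether networks with such a guarantee can approximate the contractive interference mappings of a cone. Call a network weight-stable if every product of its Jacobians, taken for arbitrary biases, has spectral radius at most one. This follows from every condition on the weights alone that makes the network nonexpansive in some norm. We prove that for an open and dense set of cones in $\R^N$, $N\ge4$, there is a smooth, monotone, scalable and cone-contractive mapping which weight-stable networks on $\R^N$ cannot approximate. Depth, width, signs of the weights and the real-valued Lipschitz activations are arbitrary. For $N\ge3$ approximation also fails for some contraction of a generic norm, in contrast with the recent universality theorems for the Euclidean norm. For every cone in these dimensions it fails for an interference mapping that is a contraction in a suitable norm. The proofs rest on a superposition principle which every such network obeys at three points.
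\end{abstract}

\section{Introduction}

We begin with the language of cones in which our results are stated. The results and their relation to earlier work are described in Section~\ref{sec:mot}.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\rho$ for the spectral radius. A {\em convex body} is a compact convex set with nonempty interior. {\em Balls} are closed and have positive radius. A {\em cone} $K\subset\R^N$ is always closed, convex, pointed and solid, and $K^*$ denotes its dual. The relations $x\leqslant_K x'$, $x<_Kx'$ and $x\ll_Kx'$ mean that $x'-x$ belongs to $K$, $K\setminus\{0\}$ and $\inter K$, respectively.

\begin{example}
A cone is {\em simplicial} if it is the image of the orthant $\R^N_+$ under a linear isomorphism. The {\em ice cream cones} are the sets $\{v\mid\langle v,w\rangle\ge\beta\|v\|\|w\|\}$ with $w\ne0$ and $0<\beta<1$.
\end{example}

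The distance between two cones is the Hausdorff distance between their intersections with the unit ball. The distance between two norms is the Hausdorff distance between their unit balls. A property is {\em generic} if it holds on an open and dense set. We use the following standard fact: if convex bodies (or cones) $B_n$ converge to $B$, then every compact subset of $\inter B$ lies in $\inter B_n$ for large $n$.

\begin{definition}
A mapping $f\colon K\to K$ is
\begin{itemize}
\item {\em strongly monotone}, if $x<_Kx'$ implies $f(x)\ll_Kf(x')$,
\item {\em strongly scalable}, if $f(\alpha x)\ll_K\alpha f(x)$ for $x\in K$ and $\alpha>1$.
\end{itemize}
It is {\em $K$-contractive} \cite{FJC,GR} if, for some $w\gg_K0$ and $c\in[0,1)$,
\begin{itemize}
\item[(I.1)] $x\leqslant_Kx'$ implies $f(x)\leqslant_Kf(x')$,
\item[(I.2)] $f(x+\varepsilon w)\leqslant_Kf(x)+c\varepsilon w$ for all $x\in K$ and $\varepsilon>0$.
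\end{itemize}
\end{definition}

\begin{remark}
Put $\mu(v):=\min\{\lambda\ge0\mid v\leqslant_K\lambda w\}$. Conditions (I.1) and (I.2) give
\begin{equation}\label{eq:mu}
f(x)\leqslant_Kf(x')+c\,\mu(x-x')\,w\qquad(x,x'\in K).
\end{equation}
Thus $f$ is a contraction in the norm $\max\{\mu(v),\mu(-v)\}$, and its iterates converge to its unique fixed point.
\end{remark}

The linear counterpart of these conditions is the set
\[
\cA(K,w):=\{J\in\R^{N\times N}\mid JK\subset K,\ Jw\leqslant_Kw\}.
\]
Its elements are nonexpansive in the above norm, and it is compact and convex. Call $J$ {\em strictly positive} if $J(K\setminus\{0\})\subset\inter K$. Then
\begin{equation}\label{eq:int}
\inter\cA(K,w)=\{J\mid J\text{ is strictly positive and }Jw\ll_Kw\}.
\end{equation}
Indeed, the conditions on the right are open, and their necessity is seen by perturbing $J$ by $\pm\varepsilon wa^{\top}$ with $a\in\inter K^*$. Small positive multiples of $wa^\top$ satisfy them, so $\cA(K,w)$ is a convex body.

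\section{Motivation}\label{sec:mot}

Yates \cite{Yates} reduced power control to the iteration of a monotone and scalable self-mapping of the orthant, called an {\em interference mapping}. Contractive interference mappings were introduced in \cite{FJC}. Fixed points of networks with nonnegative parameters, which model such mappings, are studied in \cite{PCG}. Gabor and Rykaczewski \cite{GR} observed that no theorem of Cybenko type \cite{Cyb} justifies this sign restriction for nonnegative data. They proposed to admit negative weights and to replace the orthant by a general cone, and they extended contractive interference mappings to that setting.

This leaves a basic question. {\em Is there a condition on the weights which guarantees convergence of the iteration and still allows every $K$-contractive mapping to be approximated?}

The known results suggest that there is. For the orthant, max-min and other sign-constrained networks approximate all continuous monotone functions \cite{Sill,DV,MR}. Norm-constrained networks are universal for nonexpansive mappings in the maximum norm \cite{ALG}. The same was recently proved for the Euclidean norm by Goujon \cite{Gou} and by Murari, Furuya and Sch\"onlieb \cite{MFS}. The negative results we know of are of two kinds. Some concern a particular constraint with a particular activation \cite{ALG,NGBU}. Others show that a bound which ignores the biases can be poor for a given network \cite{KXSL}. Neither kind excludes a better network with a better condition.

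We show that the answer is negative for a generic cone in $\R^N$, $N\ge4$, whenever the condition involves the weights alone and yields nonexpansiveness in some norm. To cover all such conditions at once, we isolate a property that they share.

\subsection{Basic notions concerning neural networks}

\begin{definition}\label{def:net}
A {\em network} $\Phi\colon\R^{N_0}\to\R^{N_1}$ with $m$ neurons is given by
\begin{equation}\label{eq:net}
h_0:=x,\qquad h_k:=\big(h_{k-1},\ \sigma_k(W_kh_{k-1}+b_k)\big)\quad(1\le k\le m),\qquad \Phi(x):=W_{m+1}h_m+b_{m+1}.
\end{equation}
Here the matrices $W_k$ are the {\em weights}, the vectors $b_k$ are the {\em biases}, and the {\em activations} $\sigma_k\colon\R^{d_k}\to\R$ are arbitrary Lipschitz functions.
\end{definition}

This includes all compositions of layers $x\mapsto\sigma(Wx+b)$ with coordinatewise Lipschitz activations, as well as skip connections, learned splines and max-pooling.

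Let $C_k$ be the closed convex hull of the gradients of $\sigma_k$ at its points of differentiability. For $c_k\in C_k$, let $J(c_1,\dots,c_m)$ be the matrix of the linear mapping obtained from \eqref{eq:net} by deleting the biases and replacing $\sigma_k$ with $\langle c_k,\cdot\rangle$. Let $\cJ(\Phi)$ be the set of those matrices for which every $c_k$ is a gradient of $\sigma_k$, and let $\cC(\Phi)$ be its closed convex hull. Neither set depends on the biases. Since $J$ is affine in each argument separately,
\begin{equation}\label{eq:multi}
J(c_1,\dots,c_m)\in\cC(\Phi)\qquad\text{for all }c_k\in C_k.
\end{equation}

\begin{definition}
A network $\Phi\colon\R^N\to\R^N$ is {\em weight-stable} if $\rho(J_n\cdots J_1)\le1$ for all $n\ge1$ and $J_1,\dots,J_n\in\cJ(\Phi)$.
\end{definition}

In other words, the generalized spectral radius of $\cJ(\Phi)$ is at most one (see \cite{Jun}). We prove that each of the following classes contains a mapping which is not a uniform limit of weight-stable networks on a ball:
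\begin{enumerate}
\item $K$-contractive mappings, for a generic cone $K$ and $N\ge4$ (Theorem~\ref{thm:main}),
\item contractions of a generic norm, for $N\ge3$ (Theorem~\ref{thm:norm}),
\item interference mappings of an arbitrary cone which are contractions in some norm, for $N\ge3$ (Theorem~\ref{thm:every}).
\end{enumerate}
Hence the orthant, the maximum norm and the Euclidean norm are exceptional.

\section{Consequences of conditions on the weights}

We first show that weight-stability is a very weak requirement.

\begin{lemma}\label{lem:meaning}
Let $\Phi\colon\R^N\to\R^N$ be a network and $x^*\in\R^N$.
\begin{enumerate}
\item Each $J\in\cJ(\Phi)$ is the derivative of $\Phi$ at $x^*$ for some choice of biases which makes $x^*$ a fixed point.
\item If there is a norm in which $\Phi$ is nonexpansive for all biases, then $\Phi$ is weight-stable.
\item If there are $K,w,c$ such that $\Phi$ satisfies (I.1) and (I.2) on $K$ for all biases, then $\Phi$ is weight-stable.
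\end{enumerate}
\end{lemma}

\begin{proof}
Choose $b_1,\dots,b_m$ successively so that, at the input $x^*$, the argument of each $\sigma_k$ is the prescribed point of differentiability. Choose $b_{m+1}$ so that $\Phi(x^*)=x^*$. The chain rule gives the first claim. In the second case it follows that all $J\in\cJ(\Phi)$ are nonexpansive in one norm. In the third case take $x^*\in\inter K$ to get $\cJ(\Phi)\subset\cA(K,w)$, with the same conclusion.
\end{proof}

\begin{remark}
In particular, a network is weight-stable if its Lipschitz constant is bounded by one through a product of operator norms, a semidefinite certificate \cite{Faz}, or a maximum over all activation patterns \cite{SV,CP}. The norm, or the cone, may be chosen separately for each network.
\end{remark}

\begin{lemma}\label{lem:avg}
Let $\Phi$ be a network and $\omega$ a smooth, compactly supported probability density. Then
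\[
-\int\Phi(x_0+x)\,\nabla\omega(x)^\top dx\in\cC(\Phi)\qquad\text{for every }x_0.
\]
\end{lemma}

\begin{proof}
Mollify the activations. Their gradients stay in $C_k$, so by \eqref{eq:multi} the resulting smooth network has all its derivatives in $\cC(\Phi)$. For that network the claim follows from integration by parts. The smooth networks converge to $\Phi$ uniformly, and $\cC(\Phi)$ is closed.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $\Phi$ be weight-stable and $A,J\in\conv\big(\cC(\Phi)\cup-\cC(\Phi)\big)$. Then $|\tr(AJ)|\le N$ and $\rho(AJ)\le1$.
\end{lemma}

\begin{proof}
Every product of matrices from $\cJ(\Phi)$ has trace of modulus at most $N$. By multilinearity and continuity, so does every product of matrices from $\conv(\cC(\Phi)\cup-\cC(\Phi))$. Thus $|\tr (AJ)^n|\le N$ for all $n\ge1$. It remains to recall that $\rho(M)=\limsup_n|\tr M^n|^{1/n}$ for every square matrix $M$.
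\end{proof}

\section{Splitting of a network at three points}

A linear mapping sends a sum of two configurations to the sum of their images. For configurations of three points, a form of this property survives in every network.

\begin{lemma}\label{lem:split}
Let $\sigma\colon\R^d\to\R$ be Lipschitz, let $C$ be the closed convex hull of its gradients, and let $p_i,q_i\in\R^d$, $i=1,2,3$. Then there are numbers $\alpha_i,\beta_i$ such that, for all $i,j$,
\[
\alpha_i+\beta_i=\sigma(p_i+q_i),\qquad \alpha_i-\alpha_j\in\langle C,p_i-p_j\rangle,\qquad\beta_i-\beta_j\in\langle C,q_i-q_j\rangle .
\]
\end{lemma}

\begin{proof}
Let $\chi(v):=\max_{c\in C}\langle c,v\rangle$, so that $\langle C,v\rangle=[-\chi(-v),\chi(v)]$. Mollification shows that $\sigma(x)-\sigma(x')\le\chi(x-x')$. Put $s_i:=\sigma(p_i+q_i)$ and
\[
d'_{ij}:=\chi(p_i-p_j),\qquad d''_{ij}:=s_i-s_j+\chi(q_j-q_i).
\]
After the substitution $\beta_i=s_i-\alpha_i$, we have to solve the system
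\[
\alpha_i-\alpha_j\le\min\{d'_{ij},d''_{ij}\}\qquad(i\ne j).
\]
Such a system is solvable if and only if every simple directed cycle has nonnegative length \cite[Section 8.2]{Sch}. Here each arc may be given either of its two lengths.

Both $d'$ and $d''$ vanish on the diagonal and satisfy the triangle inequality. Moreover,
\[
d'_{ij}+d''_{ji}=\chi(p_i-p_j)+\chi(q_i-q_j)-(s_i-s_j)\ge0 .
\]
So all cycles with two arcs have nonnegative length. In a cycle with three arcs the two kinds of length cannot alternate. Two consecutive arcs are therefore of the same kind, and replacing them by a single arc gives a cycle with two arcs which is not longer.
\end{proof}

\begin{theorem}\label{thm:split}
Let $\Phi$ be a network and $p_i,q_i\in\R^{N_0}$, $i=1,2,3$. Then there are $F_i,G_i\in\R^{N_1}$ such that, for all $i,j$,
\[
F_i+G_i=\Phi(p_i+q_i),\qquad F_i-F_j\in\cC(\Phi)(p_i-p_j),\qquad G_i-G_j\in\cC(\Phi)(q_i-q_j).
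\]
\end{theorem}

\begin{proof}
We split the state $h_k$ at the input $p_i+q_i$ as $p_i^k+q_i^k$, starting from $p_i^0:=p_i$ and $q_i^0:=q_i$. Given the splitting for $k-1$, apply Lemma~\ref{lem:split} to $\sigma_k$ and the points $W_kp_i^{k-1}+b_k$ and $W_kq_i^{k-1}$. Put $p_i^k:=(p_i^{k-1},\alpha_i)$ and $q_i^k:=(q_i^{k-1},\beta_i)$. Finally, let $F_i:=W_{m+1}p_i^m+b_{m+1}$ and $G_i:=W_{m+1}q_i^m$.

Fix $i,j$. For each $k$, the last coordinate of $p_i^k-p_j^k$ equals $\langle c_k,W_k(p_i^{k-1}-p_j^{k-1})\rangle$ for some $c_k\in C_k$. Hence $F_i-F_j=J(c_1,\dots,c_m)(p_i-p_j)$, and \eqref{eq:multi} applies. The argument for $G_i-G_j$ is the same.
\end{proof}

\begin{remark}
Lemma~\ref{lem:split} is false for four points: take $\sigma(x)=\max\{x,0\}$, $p=(0,0,1,1)$ and $q=(-1,0,-1,0)$. The lemma was suggested by the special role of three terminals in the duality between flows and potential differences, as in Seymour's work \cite{Sey}. No result of that theory is needed here.
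\end{remark}

We now construct a Lipschitz mapping which cannot be split in this way. For $(s,t)\in\R^2$ put $s_+:=\max\{s,0\}$, $t_-:=\max\{-t,0\}$ and
\[
u:=t_--s_+,\qquad y:=\max\{s_+,t_-\},\qquad z:=\min\{s_+,t_-\}.
\]
For $\zeta>0$ define $g_\zeta\colon\R^2\to\R^3$ by
\[
g_\zeta(s,t):=(s+t+3\zeta u,\ y,\ z).
\]
It is linear on each of five sectors. Let $\cH_\zeta$ be the set of its five derivatives. We use the points and directions
\[
\xi_1:=(-1,0),\quad\xi_2:=(1,-1),\quad\xi_3:=(0,1),\qquad v_1:=(2,-1),\quad v_2:=(1,0),\quad v_3:=(0,1),\quad v_4:=(-1,2).
\]
With $\lambda_{\alpha,\beta}:=(1,\zeta\alpha,\zeta\beta)$ and $\kappa:=(1+4\zeta)/(1+6\zeta)$, let
\[
\cV_\zeta:=\Big\{\frac{v_1}{1+4\zeta},\ v_2,\ v_3,\ \frac{v_4}{1+4\zeta}\Big\},\qquad
\cL_\zeta:=\{\lambda_{1,0},\ \lambda_{-1,0},\ \lambda_{1,3},\ \lambda_{-1,-3},\ \kappa\lambda_{3,3},\ \kappa\lambda_{-3,-3}\}.
\]

\begin{lemma}\label{lem:upper}
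We have $\langle\ell,HV\rangle\le1$ for all $\ell\in\cL_\zeta$, $H\in\cH_\zeta$ and $V\in\cV_\zeta$.
\end{lemma}

\begin{proof}
Let a dot denote the derivative along $v_i$. The coordinates of $v_i$ sum to one, so
\begin{equation}\label{eq:dot}
\langle\lambda_{\alpha,\beta},Hv_i\rangle=1+\zeta(3\dot u+\alpha\dot y+\beta\dot z).
\end{equation}
In the sector $s<0<t$ we have $(\dot u,\dot y,\dot z)=0$. In the other sectors this vector is as follows:
\[
\begin{array}{c|cccc}
 & s,t<0 & 0<s<-t & 0<-t<s & s,t>0\\\hline
v_1&(1,1,0)&(-1,1,2)&(-1,2,1)&(-2,2,0)\\
v_2&(0,0,0)&(-1,0,1)&(-1,1,0)&(-1,1,0)\\
v_3&(-1,-1,0)&(-1,-1,0)&(-1,0,-1)&(0,0,0)\\
v_4&(-2,-2,0)&(-1,-2,-1)&(-1,-1,-2)&(1,-1,0)
\end{array}
\]
Hence $3\dot u+\max\{|\dot y|,|\dot y+3\dot z|\}$ is at most $4$ for $i=1,4$, and at most $0$ for $i=2,3$. The corresponding bounds for $3\dot u+3|\dot y+\dot z|$ are $6$ and $0$. Together with \eqref{eq:dot}, this gives the claim.
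\end{proof}

\begin{lemma}\label{lem:lower}
Let $\Psi_n\colon\R^2\to\R^3$ be networks with $\Psi_n(\xi_i)\to g_\zeta(\xi_i)$ for $i=1,2,3$. Put
\[
M_n:=\max\{\langle\ell,JV\rangle\mid\ell\in\cL_\zeta,\ J\in\cC(\Psi_n),\ V\in\cV_\zeta\}.
\]
Then
\[
\liminf_{n\to\infty}M_n\ge\theta_\zeta:=\frac{6+15\zeta}{6+14\zeta}>1 .
\]
\end{lemma}

\begin{proof}
Write $\xi_i=p_i+q_i$, where $(q_1,q_2,q_3):=(0,\frac13v_1,v_3)$. With the notation $p_{ij}:=p_i-p_j$, we have
\[
p_{21}=\tfrac23v_1,\quad q_{21}=\tfrac13v_1,\qquad p_{32}=\tfrac13v_4,\quad q_{32}=\tfrac23v_4,\qquad p_{31}=v_2,\quad q_{31}=v_3 .
\]
Let $F_i,G_i$ be given by Theorem~\ref{thm:split} for $\Psi_n$, and put
\[
\Sigma_n:=\langle\lambda_{1,3},F_{21}\rangle+\langle\lambda_{3,3},G_{21}\rangle+\langle\lambda_{-3,-3},F_{32}\rangle+\langle\lambda_{-1,-3},G_{32}\rangle+\langle\lambda_{1,0},F_{31}\rangle+\langle\lambda_{-1,0},G_{31}\rangle .
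\]
Estimating the six terms in turn gives
\begin{equation}\label{eq:sum}
\Sigma_n\le M_n\Big(\tfrac23(1+4\zeta)+\tfrac13(1+6\zeta)+\tfrac13(1+6\zeta)+\tfrac23(1+4\zeta)+1+1\Big)=M_n\big(4+\tfrac{28}3\zeta\big).
\end{equation}

On the other hand, $\lambda_{\alpha\pm1,\beta}=\lambda_{\alpha,\beta}\pm\psi$ with $\psi:=(0,\zeta,0)$. Expand $\Sigma_n$ around $\lambda_{2,3}$, $\lambda_{-2,-3}$ and $\lambda_{0,0}$. The terms containing $\psi$ cancel, because $F_{21}+F_{32}=F_{31}$ and $G_{21}+G_{32}=G_{31}$. Thus, with $Y_i:=\Psi_n(\xi_i)$,
\[
\Sigma_n=\langle\lambda_{2,3},Y_{21}\rangle+\langle\lambda_{-2,-3},Y_{32}\rangle+\langle\lambda_{0,0},Y_{31}\rangle .
\]
The vectors $Y_1,Y_2,Y_3$ tend to $(-1,0,0)$, $(0,1,1)$ and $(1,0,0)$. So $\Sigma_n\to(1+5\zeta)+(1+5\zeta)+2=4+10\zeta$. Comparison with \eqref{eq:sum} completes the proof.
\end{proof}

\section{Existence of non-approximable mappings via the splitting method}

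\begin{definition}
A mapping $f\colon\R^N\to\R^N$ is {\em hard} if it is smooth, it is affine outside a compact set, and there are a ball $D$ and $\delta>0$ such that
\begin{equation}\label{eq:hard}
\sup_{x\in D}\|\Phi(x)-f(x)\|>\delta\qquad\text{for every weight-stable network }\Phi\colon\R^N\to\R^N.
\end{equation}
\end{definition}

\begin{remark}\label{rem:scale}
For $r>0$, the substitution $f\mapsto rf\big((\,\cdot-x_0)/r\big)+y_0$ does not change the set of derivatives of $f$. Applied to a network, it does not change $\cJ$. So a hard mapping can be rescaled to satisfy \eqref{eq:hard} on any prescribed ball, and any constant can be added to it.
\end{remark}

Lemma~\ref{lem:lower} refers to particular test vectors. The next result turns it into a statement about spectral radii, which no change of norm can affect.

\begin{theorem}\label{thm:crit}
Let $\cA\subset\R^{N\times N}$ be a convex body. Suppose that there are $\zeta>0$, linear mappings $T\colon\R^2\to\R^N$ and $R\colon\R^N\to\R^3$, and a Lipschitz mapping $f_0\colon\R^N\to\R^N$ with $f_0(0)=0$, such that
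\begin{itemize}
\item[(H.1)] $Df_0(x)\in\cA$ for almost every $x$,
\item[(H.2)] $R\circ f_0\circ T=g_\zeta$,
\item[(H.3)] $TV\ell^\top R\in\conv(\cA\cup-\cA)$ for all $V\in\cV_\zeta$ and $\ell\in\cL_\zeta$.
\end{itemize}
Then there is a hard mapping $f$ with $Df(x)\in\inter\cA$ for all $x$.
\end{theorem}

\begin{proof}
Choose $A_1,\dots,A_p\in\cA$ which span $\R^{N\times N}$, and such that each matrix in (H.3) has the form $\tau A_k-(1-\tau)A_l$ with $\tau\in[0,1]$. Put $f_k(x):=A_kx$ for $k\ge1$, and $r_0:=1+\max_i\|T\xi_i\|$.

{\em Step 1}. We glue $f_0,\dots,f_p$ together by the usual logarithmic cut-off. Let $\cA$ contain the ball of radius $2\varrho>0$ around $A_*$. Choose $L>0$ with $\|f_k(x)-A_*x\|\le L\|x\|$ for all $k$ and $x$. For $n\ge2$ let $\varphi_n(x)$ be the number
\[
1-\frac{\varrho}{nL}\log\frac{\|x\|}{r_0}
\]
truncated to $[0,1]$. Then $\varphi_n$ has compact support, equals $1$ for $\|x\|\le r_0$, and satisfies $\|\nabla\varphi_n(x)\|\le\varrho/(nL\|x\|)$. Choose points $x_0^n,\dots,x_p^n$ so that the functions $\varphi_n(\,\cdot-x_k^n)$ have disjoint supports, and put
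\[
\widetilde f^{(n)}(x):=A_*x+\Big(1-\frac1n\Big)\sum_{k=0}^p\varphi_n(x-x_k^n)\,\big(f_k(x-x_k^n)-A_*(x-x_k^n)\big).
\]
Almost everywhere, the derivative of $\widetilde f^{(n)}$ belongs to the set
\[
\Big\{\Big(1-\frac1n\Big)A+\frac1n(A_*+E)\ \Big|\ A\in\cA,\ \|E\|\le\varrho\Big\},
\]
which is a compact convex subset of $\inter\cA$. Let $f^{(n)}$ be the convolution of $\widetilde f^{(n)}$ with an even mollifier of radius $1/n$. It is smooth, it equals $A_*x$ outside a compact set, and all its derivatives lie in $\inter\cA$. The mappings $\widetilde f^{(n)}$ are uniformly Lipschitz, so
\begin{equation}\label{eq:glue}
f^{(n)}(x_k^n+x)-f^{(n)}(x_k^n)\to f_k(x)\qquad\text{uniformly for }\|x\|\le r_0,\quad 0\le k\le p .
\end{equation}

We claim that some $f^{(n)}$ is hard. Suppose not. Then there are weight-stable networks $\Phi_n$ which are within $1/n$ of $f^{(n)}$ on all the balls of radius $r_0$ around the points $x_k^n$.

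{\em Step 2}. Fix a density $\omega$ as in Lemma~\ref{lem:avg}, supported in the unit ball. That lemma and \eqref{eq:glue} give matrices $A_k^n\in\cC(\Phi_n)$ with $A_k^n\to A_k$ for $1\le k\le p$. By Lemma~\ref{lem:trace}, $|\tr(A_k^nJ)|\le N$ for all $J\in\cC(\Phi_n)$. Since the $A_k$ span $\R^{N\times N}$, there is $\nu>0$ such that $\max_k|\tr(A_k^nJ)|\ge\nu\|J\|$ for all matrices $J$ and all large $n$. Hence the sets $\cC(\Phi_n)$ are uniformly bounded.

{\em Step 3}. The networks $\Psi_n(\xi):=R\big(\Phi_n(x_0^n+T\xi)-f^{(n)}(x_0^n)\big)$ satisfy $\cC(\Psi_n)=R\,\cC(\Phi_n)\,T$. By \eqref{eq:glue} and (H.2), Lemma~\ref{lem:lower} applies to them. Passing to a subsequence and using Step 2, we find $\ell\in\cL_\zeta$, $V\in\cV_\zeta$ and $J_n\in\cC(\Phi_n)$ such that
\[
J_n\to J,\qquad\langle\ell,RJTV\rangle\ge\theta_\zeta>1 .
\]

{\em Step 4}. Write $Q:=TV\ell^\top R=\tau A_k-(1-\tau)A_l$ and put $Q_n:=\tau A_k^n-(1-\tau)A_l^n$. Lemma~\ref{lem:trace} gives $\rho(Q_nJ_n)\le1$, and so $\rho(QJ)\le1$. But $QJ$ has rank one and its trace is $\langle\ell,RJTV\rangle>1$. This is a contradiction.
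\end{proof}

The hypotheses of Theorem~\ref{thm:crit} can be arranged by changing a convex body only slightly, near the two ends of a diameter.

\begin{lemma}\label{lem:cap}
Let $d\ge3$ and let $B\subset\R^d$ be a convex body with $0\in\inter B$. Suppose that $\pm e\in B$, $\langle a,e\rangle=1$ and $|\langle a,x\rangle|\le1$ on $B$. Let $\varepsilon>0$. Then there are $\zeta>0$, a convex body $B'$ with $0\in\inter B'$, and linear mappings
\[
T\colon\R^2\to\R^d,\quad P\colon\R^d\to\R^2,\quad S\colon\R^3\to\R^d,\quad R\colon\R^d\to\R^3,\qquad PT=I,\quad RS=I,
\]
such that, for all $H\in\cH_\zeta$, $V\in\cV_\zeta$ and $\ell\in\cL_\zeta$:
\begin{enumerate}
\item $B'$ is within Hausdorff distance $\varepsilon$ of $B$, and $B'=-B'$ if $B=-B$,
\item the matrices $SHP$ and $\pm TV\ell^\top R$ map $B'$ into itself,
\item the matrices $SHP$ and $TV\ell^\top R$ are within $\varepsilon$ of $ea^\top$.
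\end{enumerate}
\end{lemma}

\begin{proof}
After a linear change of coordinates we may assume that $e=a=e_1$, where $e_1,\dots,e_d$ is the standard basis.

{\em Step 1}. Fix a small $\gamma>0$. Next choose a rotation $O$ close to the identity, so that $e':=Oe$ satisfies $0<\langle e,e'\rangle<1$ and $|\langle e',x\rangle|<1$ on $(1-\gamma)B$. For $\tau>0$ put
\[
T(s,t):=(s+t)e_1+\tau(s-t)e_2,\qquad Px:=\tfrac12\big(x_1+x_2/\tau,\ x_1-x_2/\tau\big).
\]
Fix $\tau$ small enough that $0<\langle e',Tv_i\rangle<1$ for all $i$. Finally, for $\eta>0$ put $\zeta:=\eta^2$ and
\[
S(x_1,x_2,x_3):=O(x_1e_1+\eta x_2e_2+\eta x_3e_3),\qquad R(Ox):=(x_1,\ x_2/\eta,\ x_3/\eta).
\]
Note that $R^\top\lambda_{\alpha,\beta}=O(e_1+\eta\alpha e_2+\eta\beta e_3)$. As $\eta\to0$, with the earlier choices fixed, the points $TV$ tend to the points $Tv_i$, and
\begin{equation}\label{eq:lim}
SHP\to e'e^\top,\qquad SHV\to e',\qquad R^\top\ell\to e' .
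\end{equation}
Let $B_\eta$ be the convex hull of $(1-\gamma)B$ and of all the points $\pm TV$ and $\pm SHV$. It converges to the convex hull $B_0$ of $(1-\gamma)B$, $\pm Tv_i$ and $\pm e'$. If $\gamma$, $\|O-I\|$, $\tau$ and $\eta$ are taken small enough, in this order, then $B':=B_\eta$ satisfies the first and the third claim. It remains to check the second one for small $\eta$.

{\em Step 2}. The matrix $SHP$ maps $\pm TV$ to $\pm SHV\in B_\eta$. The other generators of $B_\eta$ converge to the compact set $(1-\gamma)B\cup\{\pm e'\}$, on which $|\langle e,\cdot\rangle|\le\nu$ for some $\nu<1$. By \eqref{eq:lim}, their images eventually lie in any prescribed neighbourhood of the segment $[-\nu,\nu]e'$. This segment is contained in $\inter B_0$, so a fixed neighbourhood of it is contained in $B_\eta$ for small $\eta$. Hence $SHP\,B_\eta\subset B_\eta$.

{\em Step 3}. The number $\langle R^\top\ell,SHV\rangle=\langle\ell,HV\rangle$ is at most $1$ by Lemma~\ref{lem:upper}, and it is positive for small $\eta$ by \eqref{eq:lim}. On $(1-\gamma)B$ and at the points $\pm Tv_i$ we have $|\langle e',\cdot\rangle|<1$. Therefore $|\langle R^\top\ell,\cdot\rangle|\le1$ on all generators of $B_\eta$ when $\eta$ is small. It follows that $\pm TV\ell^\top R$ maps $B_\eta$ into $[-1,1]\,TV\subset B_\eta$.
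\end{proof}

Scalability costs nothing, as the next lemma shows.

\begin{lemma}\label{lem:scal}
Let $f\colon\R^N\to\R^N$ be smooth and affine outside a compact set, and let all $Df(x)$ be strictly positive for a cone $K$. Then, after a suitable constant is added, $f$ is a strongly monotone and strongly scalable self-mapping of $K$.
\end{lemma}

\begin{proof}
Strong monotonicity follows by integrating $Df$ along segments. The mapping $x\mapsto f(x)-Df(x)x$ is bounded. After adding a large multiple of a vector from $\inter K$ to $f$, we may assume that its values lie in $\inter K$. Then $f(0)\gg_K0$, so $f(K)\subset K$. Moreover,
\[
\frac{d}{d\alpha}\,\frac{f(\alpha x)}{\alpha}=-\frac{f(\alpha x)-Df(\alpha x)\alpha x}{\alpha^2}\ll_K0 ,
\]
and integration from $1$ gives $f(\alpha x)\ll_K\alpha f(x)$ for $\alpha>1$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
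Let $N\ge4$. There is an open and dense set of cones $K\subset\R^N$ with the following property. For every ball $D\subset K$ there are $\delta>0$ and a smooth, strongly monotone, strongly scalable and $K$-contractive mapping $f\colon K\to K$ such that
\[
\sup_{x\in D}\|\Phi(x)-f(x)\|>\delta
\]
for every weight-stable network $\Phi\colon\R^N\to\R^N$.
\end{theorem}

\begin{proof}
Let $\mathcal O$ be the set of cones $K$ for which there are $w\gg_K0$ and a hard mapping $f$ with all derivatives in $\inter\cA(K,w)$. Note that the derivatives of a hard mapping form a compact set.

{\em Step 1}. Let $K\in\mathcal O$. By \eqref{eq:int} and compactness, there is $c\in[0,1)$ with $Df(x)w\leqslant_Kcw$ for all $x$. This gives (I.2). The remaining assertions follow from Remark~\ref{rem:scale} and Lemma~\ref{lem:scal}.

{\em Step 2}. We show that $\mathcal O$ is open. The vectors $w$, $w-Df(x)w$ and $Df(x)v$, where $x\in\R^N$, $v\in K$ and $\|v\|=1$, form a compact subset of $\inter K$. A fixed neighbourhood of this set lies in $\inter K'$ for all cones $K'$ close to $K$. The unit vectors of such $K'$ are close to unit vectors of $K$. By \eqref{eq:int}, the same $w$ and $f$ show that $K'\in\mathcal O$.

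{\em Step 3}. We show that $\mathcal O$ is dense. Every cone is a limit of cones with a strictly convex base, so let $K$ have such a base. Take two points of the base at maximal distance. Their midpoint $w$ lies in $\inter K$, and the base has parallel supporting hyperplanes at these two points. In suitable linear coordinates we therefore have $w=(1,0)$ and
\[
K=\{(t,tx)\mid t\ge0,\ x\in B\},
\]
where $B\subset\R^{N-1}$ satisfies the assumptions of Lemma~\ref{lem:cap}. Apply that lemma, and let $K'$ be the cone obtained in the same way from $B'$. It is as close to $K$ as we wish.

If $MB'\subset B'$, then $\operatorname{diag}(1,M)\in\cA(K',w)$. Put
\[
f_0(t,x):=\big(t,\ Sg_\zeta(Px)\big),\qquad\widehat T\xi:=(0,T\xi),\qquad\widehat R(t,x):=Rx .
\]
Then (H.1) and (H.2) hold for $\cA(K',w)$, $\widehat T$ and $\widehat R$. With $Q:=TV\ell^\top R$ we have
\[
\widehat TV\ell^\top\widehat R=\tfrac12\operatorname{diag}(1,Q)-\tfrac12\operatorname{diag}(1,-Q),
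\]
which gives (H.3). By Theorem~\ref{thm:crit}, $K'\in\mathcal O$.
\end{proof}

\begin{theorem}\label{thm:norm}
Let $N\ge3$. For an open and dense set of norms on $\R^N$ there is a contraction which is hard.
\end{theorem}

\begin{proof}
A contraction remains one in all nearby norms, so the set of such norms is open. Given any norm, apply Lemma~\ref{lem:cap} to its unit ball, a unit vector $e$ and a norming functional $a$. Let $\cA:=\{J\mid JB'\subset B'\}$ and $f_0:=S\circ g_\zeta\circ P$. Conditions (H.1)--(H.3) hold. The hard mapping from Theorem~\ref{thm:crit} has its derivatives in a compact subset of $\inter\cA$, so it is a contraction in the norm with unit ball $B'$.
\end{proof}

\begin{theorem}\label{thm:every}
Let $N\ge3$, let $K\subset\R^N$ be any cone and let $D\subset K$ be a ball. There is a smooth, strongly monotone and strongly scalable mapping $f\colon K\to K$ which is a contraction in some norm and satisfies \eqref{eq:hard} for some $\delta>0$.
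\end{theorem}

\begin{proof}
Take $e\in\inter K$ and $a\in\inter K^*$ with $\langle a,e\rangle=1$. Apply Lemma~\ref{lem:cap} to $B:=\{x\mid\|x\|\le\|e\|,\ |\langle a,x\rangle|\le1\}$. The matrix $ea^\top$ is strictly positive, so for small $\varepsilon$ all the matrices $SHP$ and $TV\ell^\top R$ are strictly positive as well. Hence they belong to
\[
\cA:=\{J\mid JK\subset K,\ JB'\subset B'\}.
\]
This set is a convex body, since small positive multiples of $ea^\top$ are interior points. Its interior consists of strictly positive matrices which are contractions in the norm with unit ball $B'$. Apply Theorem~\ref{thm:crit} with $f_0:=S\circ g_\zeta\circ P$, and then Remark~\ref{rem:scale} and Lemma~\ref{lem:scal}.
\end{proof}

\begin{remark}
The scope of these theorems is limited in the following ways.
\begin{itemize}
\item They do not cover conditions which involve the biases, such as the sign conditions in \cite{PCG}. Nor do they cover conditions which exploit a vector-valued activation with a shared bias, or conditions which guarantee monotonicity only.
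\item Theorem~\ref{thm:main} applies to cones arbitrarily close to an ice cream cone, and Theorem~\ref{thm:every} applies to that cone itself. We do not know whether the $K$-contractive mappings of an exact ice cream cone can be approximated by weight-stable networks.
\item The proofs give no estimate for $\delta$.
\end{itemize}
\end{remark}

\section{Examples}

\begin{example}
The obstruction has an explicit form with rational data. Take $\zeta=1/3$, so that
\[
g(s,t):=g_{1/3}(s,t)=\big(\min\{s,0\}+\max\{t,0\},\ \max\{s_+,t_-\},\ \min\{s_+,t_-\}\big).
\]
Give $\R^2$ the norm whose unit ball is the convex hull of $\pm(1,0)$, $\pm(0,1)$, $\pm\frac37(2,-1)$ and $\pm\frac37(-1,2)$. Give $\R^3$ the norm
\[
\max_{\ell\in\cL_{1/3}}|\langle\ell,x\rangle|=\max\Big\{|x_1|+\tfrac13|x_2|,\ \ |x_1|+\big|\tfrac13x_2+x_3\big|,\ \ \tfrac79\big(|x_1|+|x_2+x_3|\big)\Big\}.
\]
The table in Lemma~\ref{lem:upper} shows that $3\dot u-\max\{|\dot y|,|\dot y+3\dot z|\}$ is at least $-10$ for $i=1,4$ and at least $-6$ for $i=2,3$. The corresponding bounds for $3\dot u-3|\dot y+\dot z|$ are $-12$ and $-6$. By \eqref{eq:dot}, $\langle\ell,HV\rangle\ge-1$ in all cases. Together with Lemma~\ref{lem:upper}, this shows that $g$ is nonexpansive.

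The mapping $g$ is itself a network with three ReLU neurons. Nevertheless, by Lemma~\ref{lem:lower}, for every network that agrees with $g$ at $\xi_1,\xi_2,\xi_3$, the supremum of its Lipschitz constants over all biases is at least $33/32$.
\end{example}

\begin{example}
The cones whose interior contains $\R^N_+\setminus\{0\}$ form an open set, and the orthant lies in its closure. So, for $N\ge4$, Theorem~\ref{thm:main} holds for cones which contain the orthant and are arbitrarily close to it. Cones of this kind were proposed in \cite{GR} to accommodate small negative weights.
\end{example}

\section{Applications}

Our first application concerns iterations in which the biases vary in time, as they do when they carry an external input.

\begin{corollary}
Let $f$, $D$ and $\delta$ be as in Theorem~\ref{thm:main} or Theorem~\ref{thm:every}, and let $x^*$ be the fixed point of $f$. Let $\Phi\colon\R^N\to\R^N$ be any network which is within $\delta$ of $f$ on $D$. Then there is a periodic sequence of biases $b^k$ for which $x^*$ is a linearly unstable equilibrium of the iteration $x^{k+1}=\Phi_{b^k}(x^k)$.
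\end{corollary}

\begin{proof}
The network is not weight-stable, so $\rho(J_n\cdots J_1)>1$ for some $J_1,\dots,J_n\in\cJ(\Phi)$. Realize these matrices at $x^*$ by Lemma~\ref{lem:meaning}, and repeat the corresponding biases periodically.
\end{proof}

The second application is a remedy: it is enough to enlarge the state space. The proof uses McShane's extension formula \cite{McS}, written as a max-min network \cite{Sill}.

\begin{theorem}\label{thm:lift}
Let $f\colon K\to K$ be $K$-contractive with constants $w$ and $c$, let $X\subset K$ be compact and nonempty, and let $\varepsilon>0$. There are $M\ge N$, an injective linear mapping $E\colon\R^N\to\R^M$ and a ReLU network $\Phi\colon\R^M\to\R^M$ such that every $J\in\cJ(\Phi)$ is nonnegative with row sums at most $c$, and
\[
\|\Phi(Ex)-Ef(x)\|_\infty\le\varepsilon\qquad(x\in X).
\]
If $K$ is simplicial, one can take $M=N$ and $E$ independent of $X$ and $\varepsilon$.
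\end{theorem}

\begin{proof}
The number $\mu(v)$ is the maximum of $0$ and of $\langle a,v\rangle$ over the compact set $\{a\in K^*\mid\langle a,w\rangle=1\}$. Choose $a_1,\dots,a_M$ in this set which span $\R^N$ and satisfy
\[
\max\{0,\langle a_1,v\rangle,\dots,\langle a_M,v\rangle\}\ge\mu(v)-\varepsilon\qquad(v\in X-X).
\]
If $K$ is simplicial, take the $N$ extreme points. Let $E$ have rows $a_k^\top$. Choose a finite set $X_0\subset X$ such that every $x\in X$ has some $x'\in X_0$ with $\mu(\pm(x-x'))\le\varepsilon/2$. Define
\[
\Phi_k(\xi):=\min_{x'\in X_0}\Big(\langle a_k,f(x')\rangle+c\max\big\{0,\ \max_l(\xi_l-\langle a_l,x'\rangle)\big\}\Big).
\]
Let $\xi=Ex$ with $x\in X$. By \eqref{eq:mu}, every term of the minimum is at least $\langle a_k,f(x)\rangle-\varepsilon$, and the term of a nearby $x'$ is at most $\langle a_k,f(x)\rangle+\varepsilon$.

Write the maxima and minima using $\max\{\alpha,\beta\}=\alpha+(\beta-\alpha)_+$ and $\min\{\alpha,\beta\}=\alpha-(\alpha-\beta)_+$. For either slope of the ReLU, each such operation selects one of its two arguments. So every row of every $J\in\cJ(\Phi)$ is zero or $c$ times a standard basis vector.
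\end{proof}

\begin{remark}
For a simplicial cone, $E^{-1}\circ\Phi\circ E$ is a weight-stable approximation of $f$. So Theorem~\ref{thm:main} cannot be extended to all cones. For any cone, if $X$ contains the fixed point $x^*$ of $f$, then the unique fixed point of $\Phi$ is within $\varepsilon/(1-c)$ of $Ex^*$ in the maximum norm.
\end{remark}

\end{document}
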